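# A Size–Strength Trade-off for Single-Level Relaxations of Bilevel Programs with Monotone Interdiction Followers

Claude

*Autonomous unpublished manuscript*

**Abstract** Restricted decision diagrams give single-level relaxations of integer bilevel programs, and larger diagrams give stronger bounds. We quantify this trade-off when the leader interdicts items and the follower maximizes a linear profit over a downward-closed family on $n$ items. For every leader problem and every $2\le\rho\le2\sqrt n$, the iterative method that adds one follower response at a time enforces follower optimality within a factor $\rho$ after $2^{O(n\log\rho/\rho^2)}$ iterations. For $\rho=2\sqrt n$, it adds at most $2n^{3/2}$ responses. We then show that, in the worst case, no mixed-integer linear relaxation of the follower's value function does substantially better, even for an unweighted independent set follower and with unlimited preprocessing. Polynomial size does not suffice for $\rho=n^{1/2-\varepsilon}$ unless the polynomial hierarchy collapses. Under a non-uniform nondeterministic exponential time hypothesis, every $2\le\rho\le n^{1/2-\varepsilon}$ requires size $2^{n^{1-\varepsilon}/\rho^2}$. The proof constructs an almost-linear-size probabilistically checkable proof whose queries do not depend on the input. We also give unconditional lower bounds for followers of unrestricted description length, and for restricted diagrams on random graphs.

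**Keywords** Bilevel Optimization · Interdiction · Decision Diagrams · Hardness of Approximation

**Mathematics Subject Classification (2020)** 90C10 · 91A65 · 90C60 · 68Q17

## 1 Introduction

In an interdiction problem, a leader removes items and a follower then selects the most profitable feasible set among those that remain. Usually the follower is *monotone*: a subset of a feasible selection is again feasible. Knapsack interdiction [11] and clique interdiction [12] are standard examples. Many such problems are $\Sigma_2^p$-hard [13], so compact exact single-level formulations are not expected, and solvers depend on relaxations.

Vásquez, Lozano, and van Hoeve [25] obtain relaxations by storing some of the follower's solutions in a *restricted* decision diagram and dualizing a path problem over it. They also give an exact method that enlarges the diagram by one optimal response per iteration. They observe that larger diagrams improve the bound, and that on independent set followers the method works well even from an empty diagram. Their analysis establishes validity and finite termination. It leaves open how much strength a given size buys, and whether some other single-level model could buy more.

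In this work, we answer both questions, in the worst case, for monotone interdiction followers. A relaxation has *ratio* $\rho$ if it underestimates the follower's optimal profit by a factor of at most $\rho$. We find that the logarithm of the size needed for ratio $\rho$ is $n/\rho^2$, up to a factor $n^{\varepsilon}$ and under a complexity assumption for the lower bound. The iterative method attains this size.

**Contributions** Our first contribution is a convergence rate (Theorem 1). Started from the empty diagram, and closing each response under subsets, the iterative method reaches ratio $\rho\in[2,2\sqrt n]$ after at most $\rho^{20n/\rho^2}$ additions. The bound does not depend on the profits or on the leader's problem.

Our second and main contribution is a nearly matching lower bound for *every* mixed-integer linear relaxation of the value function (Theorem 3). The relaxation may use any number of auxiliary integer variables, and it may be designed for the given follower at unlimited cost. The bound holds for unweighted independent set followers. For polynomial size, it assumes only that the polynomial hierarchy does not collapse, and it identifies $1/2$ as the optimal exponent of $n$ in the ratio. The full trade-off assumes an exponential time hypothesis stated in Section 5. Both follow from a reduction that maps all inputs of a circuit to induced subgraphs of a single graph of nearly optimal size (Theorem 2).

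Our third contribution consists of unconditional results. Whenever the iterative method is slow, some subfamily of the follower's solutions, possibly with a long description, has no small relaxation of nearly the same ratio (Proposition 4). On suitable Erdős–Rényi graphs, no restricted diagram in any variable order improves the trade-off by more than logarithmic factors in the exponent (Proposition 5).

We note three related lines of work. The first is algorithmic. Adding follower responses one at a time goes back at least to [15]; see also [20]. The inequalities we use are the interdiction cuts of [11], and diagrams with interdiction capacities appear in [19]. We are not aware of an earlier rate for these methods that covers all monotone followers.

The second concerns succinct approximations. Ratio about $\sqrt n$ is known for sketches of valuation functions [2], for independent set with preprocessing [10], and for graph-dependent linear programs [4]. Barvinok [3] proves a similar size–ratio trade-off for convex bodies. Thus the *existence* of our small relaxations is essentially known. What is new in Theorem 1 is that the iterative method reaches them by itself. The sketching lower bounds count functions, and so cannot give superpolynomial bounds for a follower described by a graph. The lower bounds of [4] concern linear and semidefinite programs and constant or slowly growing ratios.

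The third is hardness of approximation. Results at the second level of the hierarchy go back to Ko and Lin [17]. Hardness with input-independent queries was introduced by Feige and Jozeph [9] and made tight for many constraint problems by Austrin, Brown-Cohen, and Håstad [1]. Theorem 2 with an unspecified polynomial dependence on the circuit size can also be derived from [1]. The trade-off needs almost-linear dependence, which we prove using the codes of Moshkovitz and Raz [21].

**Organization** Section 2 defines the programs and their relaxations. Section 3 analyzes the iterative method. Section 4 constructs the graph, and Section 5 derives the lower bounds. Section 6 treats restricted diagrams on random graphs, and Section 7 concludes.

## 2 Interdiction Programs and Their Relaxations

### 2.1 Monotone Interdiction Followers

A *follower* is a pair $(Y,p)$, where $Y$ is a nonempty downward-closed family of subsets of $[n]$ and $p\in\mathbb Q^n$ is positive. We identify sets with incidence vectors and write $p(S)=\sum_{i\in S}p_i$. A leader decision $x\in\{0,1\}^n$ leaves the items $Z(x)=\{i:x_i=0\}$. The value function is

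$$\phi(x)=\max\{p(S):S\in Y,\ S\subseteq Z(x)\}=\max_{S\in Y}p(S\cap Z(x)).$$

The optimistic bilevel program is

$$\min\{c_L^\top x+c_F^\top y:\ (x,y)\in H,\ p^\top y\ge\phi(x)\}.\tag{1}$$

Here $H$ is the high point relaxation. It imposes $y\in Y$, $y\le \mathbf 1-x$, and arbitrary leader constraints, possibly with auxiliary binary variables. The *zero-sum* case $\min_{x\in X}\phi(x)$ arises when $c_L=0$, $c_F=p$, and the leader constraints are $x\in X$.

The *independent set follower* of a graph $G$ has unit profits, and $Y$ consists of the independent sets. Then $\phi(x)=\alpha(G[Z(x)])$, where $\alpha$ is the independence number.

### 2.2 Single-Level Relaxations

Consider a rational system of linear inequalities in $(x,\theta)$ and in any number of continuous and integer auxiliary variables. Let $Q$ be its projection onto $(x,\theta)$. We call the system a *$\rho$-relaxation* of the follower if, for all $x\in\{0,1\}^n$ and $\theta\in\mathbb R$,

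$$\theta\ge\phi(x)\ \Longrightarrow\ (x,\theta)\in Q\ \Longrightarrow\ \theta\ge\phi(x)/\rho.\tag{2}$$

Its *size* is its encoding length in bits. Replacing the last constraint of (1) by $(x,p^\top y)\in Q$ gives a single-level relaxation in which every feasible $y$ is a $\rho$-approximate response. In the zero-sum case, the resulting dual bound is within a factor $\rho$ of the optimum.

### 2.3 Restricted Diagrams

A *restricted diagram* is a directed acyclic graph with a root and a sink in which each arc assigns a value to one variable. Every root–sink path must assign each of the $2n$ variables exactly once, and must encode a pair with $y\in Y$ and $y\le\mathbf 1-x$. The length of the path is $p^\top y$. The diagram has *ratio* $\rho$ if each $x$ has a path of length at least $\phi(x)/\rho$.

A list $L$ of $W$ members of $Y$ yields a diagram of width at most $2W$, made of one chain for each $S\in L$. The chain reads $y_1,x_1,\dots,y_n,x_n$ and allows $y_i=1$ only if $i\in S$ and $x_i=0$. This interleaved order differs from the follower-first order of [25], and lets one chain hold all subsets of $S$. The longest path for $x$ has length

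$$\phi_L(x)=\max_{S\in L}p(S\cap Z(x)),$$

where $\phi_\varnothing=0$. For binary $x$, the dualized path problem therefore reduces to

$$\theta\ge0,\qquad \theta\ge\sum_{i\in S}p_i(1-x_i)\quad\forall S\in L.\tag{3}$$

## 3 Convergence of the Iterative Method

Algorithm 1 is the iterative method of [25], applied to these diagrams and stopped at a given tolerance.

**Algorithm 1** (tolerance $\rho\ge1$)

1. Set $L\leftarrow\varnothing$.
2. Solve (1) with $\phi_L$ in place of $\phi$. If this problem is infeasible, report that (1) is infeasible. Otherwise let $(\hat x,\hat y)$ be optimal.
3. Compute an optimal follower response $S\subseteq Z(\hat x)$.
4. If $p(S)\le\rho\,p^\top\hat y$, return $(\hat x,\hat y)$. Otherwise add $S$ to $L$ and go to step 2.

The returned pair has leader objective at most the optimal value of (1), and $\hat y$ is a $\rho$-approximate response to $\hat x$. In the zero-sum case, $\hat x$ is a $\rho$-approximate solution and $p^\top\hat y$ is a dual bound that certifies this.

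Call a sequence of nonempty sets $S_1,\dots,S_W$ *$\rho$-separated* if $\rho\,p(S_i\cap S_j)<p(S_j)$ for all $i<j$.

**Proposition 1** *Let $\rho\ge2$ and $k=\lceil4n/\rho^2\rceil$. A $\rho$-separated sequence has at most $\rho\sum_{i=1}^k\binom ni\le\rho^{2k+1}$ members.*

*Proof* Order the items by nonincreasing profit. The *signature* of a set consists of its first $k$ items, or of all its items if it has fewer. The members of the sequence are distinct, so a signature with fewer than $k$ items occurs at most once. We show that a signature $K$ with $k$ items occurs at most $q=\lfloor\rho\rfloor$ times.

Suppose that $T_0,\dots,T_q$ occur in this order and all have signature $K$. Let $\lambda$ be the smallest profit in $K$. For $j\ge1$, separation gives $p(T_j)>\rho\,p(K)\ge\rho k\lambda$. It also gives

$$p\Big(T_j\setminus\bigcup_{i<j}T_i\Big)\ge p(T_j)\Big(1-\frac j\rho\Big)\ge k\lambda(\rho-j).$$

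The sets on the left are disjoint and avoid $K$, and their items have profit at most $\lambda$. Summing over $j$,

$$n\lambda>k\lambda\sum_{j=1}^q(\rho-j)\ge k\lambda\,\frac{\rho(\rho-1)}2\ge k\lambda\,\frac{\rho^2}4\ge n\lambda,$$

a contradiction. Finally, $k\le n$, so $\sum_{i\le k}\binom ni\le(en/k)^k\le\rho^{2k}$. □

**Theorem 1** *Let $(Y,p)$ be a follower and $2\le\rho\le2\sqrt n$. Put $W=\rho^{20n/\rho^2}$, or $W=2n^{3/2}$ if $\rho=2\sqrt n$.*

*(a) For every leader problem, Algorithm 1 adds at most $W$ responses.*

*(b) There is a list $L$ of at most $W$ responses for which (3) is a $\rho$-relaxation.*

*Proof* Suppose that $S$ is added in step 4, and let $S'$ be an earlier response. Since $S\subseteq Z(\hat x)$,

$$p(S'\cap S)\le\phi_L(\hat x)\le p^\top\hat y<p(S)/\rho.$$

Also $p(S)>0$. Hence the added responses are $\rho$-separated.

For (b), let $L$ be a $\rho$-separated sequence in $Y$ that cannot be extended. If $\phi(x)>\rho\,\phi_L(x)$ for some $x$, an optimal response to $x$ would extend it. So (3) satisfies (2).

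Both bounds now follow from Proposition 1. Indeed, $2k+1\le8n/\rho^2+3\le20n/\rho^2$, and $k=1$ when $\rho=2\sqrt n$. □

*Example 1* The exponent is nearly tight for Algorithm 1 even with a single budget constraint. We use a random-set argument as in [24]. Let $s=\lfloor n/(2e\rho)\rfloor\ge1$. The follower selects at most $s$ items of unit profit, and the leader removes at most $n-s$ items. Every feasible $x$ has $\phi(x)=s$.

Put $k=\lceil s/\rho\rceil$. A random $s$-set shares at least $k$ items with a given response with probability at most $\binom sk(s/n)^k\le2^{-k}$. So while $|L|<2^k$, the dual bound stays below $s/\rho$. The zero-sum problem therefore takes $2^{\Omega(n/\rho^2)}$ iterations. □

The follower in this example has a trivial exact formulation. To rule out better relaxations, we need followers whose structure cannot be exploited.

## 4 One Graph for All Inputs

Let $C(u,v)$ be a Boolean circuit, where the size of a circuit includes its inputs. Call $u$ *positive* if $C(u,v)=1$ for some $v$, and *negative* otherwise.

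**Theorem 2** *For every $\varepsilon>0$ there are a constant $m_0$ and a randomized algorithm with the following properties. Given a circuit $C$ of size $m\ge m_0$ and a number $\rho\ge2$, it runs in time polynomial in $m$ and $\rho$. It outputs a graph $G$ with at most $m^{1+\varepsilon}\rho^{2+\varepsilon}$ vertices, an integer $\tau$, and a circuit that maps each $u$ to a set $Z_u\subseteq V(G)$. With probability at least $2/3$, for all $u$ simultaneously,*

$$\alpha(G[Z_u])>\rho\tau\ \text{ if $u$ is positive},\qquad \alpha(G[Z_u])\le\tau\ \text{ if $u$ is negative}.$$

The proof has three parts. We first build a game in which $u$ enters only through target values. We then turn it into a test in which almost every bit read halves the acceptance probability. Finally, we form the conflict graph of the repeated test. One factor $\rho$ in the number of vertices counts repetitions sampled, and the other counts their possible answers.

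### 4.1 Tools

We use three published results. All constructions in them take polynomial time.

**Codes** [23]. There are systematic binary codes of constant rate and constant relative distance with linear-size encoding circuits.

**Proofs of proximity** [7, 5]. From a circuit of size $m$ with input $\zeta$, one can construct $m\,\mathrm{polylog}\,m$ constraints, each on $O(1)$ bits of $\zeta$ and of a proof string of length $m\,\mathrm{polylog}\,m$. If the circuit accepts $\zeta$, some proof satisfies all constraints. If $\zeta$ has relative distance at least $\xi$ from every accepted input, every proof violates an $\Omega(\xi)$ fraction of them.

**Locally decode or reject codes** [21]. For every $\delta_0>0$ there is an integer $l$ such that the following holds for every fixed $k$. From a list of $N$ $k$-tuples of positions in a message of sufficiently large length $N'$, one can construct:

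- a bipartite graph $(A,D,E_0)$ with $(N+N')^{1+o(1)}$ edges, and label sets $\Sigma$ for $A$ and $\Sigma'$ for $D$, both of constant size;
- for each edge $e$, a tuple from the list and maps $\psi_e:\Sigma\to\Sigma'$ and $d_e:\Sigma\to\{0,1\}^k$. All $N$ tuples are assigned to equally many edges.

Given a labeling, an edge with labels $\sigma\in\Sigma$ and $\sigma'\in\Sigma'$ is *consistent* if $\psi_e(\sigma)=\sigma'$. It *reads* a message $M$ if $d_e(\sigma)$ is the restriction of $M$ to its tuple. Then:

- for every $M$, some labeling makes all edges consistent and makes all of them read $M$;
- for every labeling, there are at most $l$ messages such that at most a $\delta_0$ fraction of the edges are consistent but read none of them.

We also use a standard Chernoff bound. If each of $R$ independent trials succeeds with probability at most $q$, and $t\ge6qR$, then

$$\Pr[\text{at least $t$ successes}]\le2^{-t}.\tag{4}$$

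### 4.2 A Game with Fixed Structure

A *fixed game* consists of a bipartite multigraph $(A,B,E)$, a label set $\Sigma$ for $A$, label sets $\Lambda_b$ for $b\in B$, and a set $\Gamma$. Each edge $e=(a,b)$ has maps $\pi_e:\Lambda_b\to\Sigma$ and $h_e:\Sigma\to\Gamma$. None of these depends on $u$. Each edge also has a *target* $c_e(u)\in\Gamma$, computable in polynomial time.

Labels $\sigma$ for $a$ and $\lambda$ for $b$ *satisfy* $e$ if

$$\pi_e(\lambda)=\sigma\quad\text{and}\quad h_e(\sigma)=c_e(u).$$

Vertices may be left unlabeled, in which case their edges are not satisfied. It is essential below that the target is checked on the label of $a$, the image of the projection.

**Proposition 2** *For every fixed $\delta>0$, one can construct from $C$, in randomized polynomial time, a fixed game with $m^{1+o(1)}$ vertices and edges and with $\Sigma,\Lambda_b,\Gamma$ of constant size. With probability $1-o(1)$, all edges can be satisfied for every positive $u$, and at most a $\delta$ fraction can be satisfied for every negative $u$.*

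*Proof* Put $d=\lceil2/\delta\rceil$ and $\delta_0=\delta/(24d^2)$. Let $l$ be the list size for $\delta_0$, and put $\delta_1=\delta_0/l$.

*Step 1: local checks.* Pad $u$ to length $\Theta(m)$, at least $m$, and let $\mathrm{Enc}(u)$ be its encoding. Consider the circuit of size $O(m)$ that accepts $(z,v)$ if $z$ encodes some $u'$ with $C(u',v)=1$. If $u$ is negative, then for every $v$ the string $(\mathrm{Enc}(u),v)$ has constant relative distance from all accepted inputs.

Apply the proof of proximity to this circuit. A *message* $M$ consists of $z$, $v$, and a proof. A constraint *accepts* $(u,M)$ if $M$ satisfies it and every bit of $z$ that it reads agrees with $\mathrm{Enc}(u)$. Such a constraint remains satisfied when $z$ is replaced by $\mathrm{Enc}(u)$. So there is a constant $\gamma>0$ such that, for negative $u$ and any $M$, at most a $1-\gamma$ fraction of the constraints accept.

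Choose a constant $k_0$ with $(1-\gamma)^{k_0}\le\delta_1/6$. Draw $\lceil2(m+|M|)/\delta_1\rceil$ independent *groups*, each of $k_0$ independent random constraints. A group accepts if all its constraints do. Apply (4) and a union bound over the at most $2^{m+|M|}$ pairs $(u,M)$. With probability $1-o(1)$, at most a $\delta_1$ fraction of the groups accept any pair with $u$ negative. For positive $u$, some message is accepted by all groups.

*Step 2: two queries.* Apply the locally decode or reject code to the tuples of positions read by the groups, padded to a common constant length. For $e\in E_0$, define $h_e(\sigma)=\bot$ if $d_e(\sigma)$ violates a constraint of the group of $e$. Otherwise, let $h_e(\sigma)$ be the part of $d_e(\sigma)$ on positions in $z$. Let $c_e(u)$ be the bits of $\mathrm{Enc}(u)$ on these positions.

Call $e$ *good* if it is consistent and the label $\sigma$ of its endpoint in $A$ has $h_e(\sigma)=c_e(u)$. For positive $u$, some labeling makes all edges good. For negative $u$, a good edge either reads none of the $l$ listed messages, or its group accepts one of them. So at most a fraction $\delta_0+l\delta_1=2\delta_0$ of the edges are good.

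*Step 3: reversing the projection.* To draw a *star*, choose a vertex of $D$ with probability proportional to its degree, and then $d$ independent uniform edges $e_1,\dots,e_d$ at it. Let $B$ consist of $\lceil4(m+|A|\log_2|\Sigma|)/\delta\rceil$ independent stars. For a star $b$, put

$$\Lambda_b=\{(\sigma_1,\dots,\sigma_d)\in\Sigma^d:\ \psi_{e_1}(\sigma_1)=\dots=\psi_{e_d}(\sigma_d)\}.$$

For each $i$, join $b$ to the endpoint of $e_i$ in $A$. This edge projects onto the $i$-th coordinate and inherits $h_{e_i}$ and $c_{e_i}$. For positive $u$, the labeling from Step 2 extends to one that satisfies all edges.

Now fix a negative $u$ and a labeling of all of $A$. Say that two edges of a star *collide* if the labels of their endpoints in $A$ both meet their targets and have the same image in $\Sigma'$. Two given edges of a random star collide with probability at most $2\delta_0$. To see this, label each vertex of $D$ by the image along one random edge at it. An independent second edge is then good with at least the collision probability.

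Hence a random star has a collision with probability at most $2d^2\delta_0=\delta/12$. Apply (4) and a union bound over $u$ and the labelings of $A$. With probability $1-o(1)$, at most a $\delta/2$ fraction of the stars have a collision, for every negative $u$ and every labeling.

A star without a collision has at most one satisfied edge, whatever its label. So the satisfied fraction is at most $\delta/2+1/d\le\delta$. □

### 4.3 A Test with Input-Independent Queries

We adapt the test of Samorodnitsky and Trevisan [22], with the analysis of Håstad and Wigderson [14]. The random functions $\kappa_{ij}$ below enforce the targets. They play the role of functional folding in [1].

Fix an integer $T\ge2$. Put $\eta=1/(2T^2)$, and take the game of Proposition 2 with $\delta=T^{-4}4^{-T^2}$. Introduce a $\pm1$ variable $P_a(f)$ for each $a\in A$ and $f:\Sigma\to\{\pm1\}$. Likewise, introduce $P_b(g)$ for each $b\in B$ and $g:\Lambda_b\to\{\pm1\}$. There are $m^{1+o(1)}$ variables.

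The test proceeds as follows, with $i,j$ ranging over $[T]$.

1. Choose $a\in A$ with probability proportional to its degree, and independent uniform edges $e_j=(a,b_j)$ at $a$.
2. Independently choose uniform functions $f_i:\Sigma\to\{\pm1\}$, $g_j:\Lambda_{b_j}\to\{\pm1\}$, and $\kappa_{ij}:\Gamma\to\{\pm1\}$. Also choose $\mu_{ij}:\Lambda_{b_j}\to\{\pm1\}$, each of whose values is $-1$ independently with probability $\eta$.
3. Define $g_{ij}=g_j\cdot\mu_{ij}\cdot\big((f_i\cdot(\kappa_{ij}\circ h_{e_j}))\circ\pi_{e_j}\big)$.
4. Accept if, for all $i,j$,
$$X_{ij}:=\kappa_{ij}(c_{e_j}(u))\,P_a(f_i)\,P_{b_j}(g_j)\,P_{b_j}(g_{ij})=1.$$

The test reads at most $T^2+2T$ variables, and which variables it reads does not depend on $u$.

**Proposition 3** *Suppose that the game has the properties in Proposition 2. If $u$ is positive, some assignment is accepted with probability at least $1/2$. If $u$ is negative, every assignment is accepted with probability at most $2^{1-T^2}$.*

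*Proof* For positive $u$, take labels $\sigma_a,\lambda_b$ that satisfy all edges. Set $P_a(f)=f(\sigma_a)$ and $P_b(g)=g(\lambda_b)$. Then $X_{ij}=\mu_{ij}(\lambda_{b_j})$, so the test accepts with probability at least $1-T^2\eta=1/2$.

Now let $u$ be negative and fix an assignment. The acceptance probability equals

$$2^{-T^2}\sum_{I\subseteq[T]^2}\mathbb E\prod_{(i,j)\in I}X_{ij}.$$

It suffices to bound the expectation by $2^{-T^2}$ in absolute value for each nonempty $I$. By symmetry, assume $(1,1)\in I$. Drop the subscripts from $e_1,b_1,f_1,g_1,\mu_{11},\kappa_{11}$, and write $\pi,h,c$ for $\pi_e,h_e,c_e(u)$.

We split the other random choices into two parts:

- $\omega$ consists of $a$, all $f_i$ with $i\ge2$, and all $e_j,g_j,\mu_{ij},\kappa_{ij}$ with $j\ge2$;
- $\omega'$ consists of $e$ and all $\mu_{i1},\kappa_{i1}$ with $i\ge2$.

Given $a$, the edge $e$ is independent of $\omega$. The product can be written as

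$$\prod_{(i,j)\in I}X_{ij}=F(f)\,F'(g)\,\kappa(c)\,P_b\big(g\cdot\mu\cdot((f\cdot(\kappa\circ h))\circ\pi)\big).$$

Here $F$ collects $P_a(f)$ and the factors with $j\ge2$, while $F'$ collects $P_b(g)$ and the factors with $j=1$, $i\ge2$. Both are $\pm1$-valued. The function $F$ is determined by $\omega$ alone, and $F'$ by $(\omega,\omega')$.

Expand $P_b=\sum_{\beta\subseteq\Lambda_b}\widehat P_b(\beta)\chi_\beta$, where $\chi_\beta(g)=\prod_{\lambda\in\beta}g(\lambda)$, and expand $F$ and $F'$ in the same way. Let $J(\beta)\subseteq\Sigma$ be the set of labels with an odd number of preimages in $\beta$ under $\pi$. Call $\beta$ *admissible* if $c$ is the one and only value that $h$ takes an odd number of times on $J(\beta)$. Averaging over $\kappa$ removes exactly the terms in which $\beta$ is not admissible. Averaging also over $f,g,\mu$ gives

$$\mathbb E\Big[\prod_{(i,j)\in I}X_{ij}\ \Big|\ \omega,\omega'\Big]=\sum_{\beta\text{ admissible}}\widehat F(J(\beta))\,\widehat{F'}(\beta)\,\widehat P_b(\beta)\,(1-2\eta)^{|\beta|}.$$

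Admissible sets are nonempty, so $(1-2\eta)^{|\beta|}\le1/(2\eta|\beta|)$. By Jensen's inequality, the Cauchy–Schwarz inequality, and $\sum_\beta\widehat{F'}(\beta)^2=1$,

$$\Big(\mathbb E\prod_{(i,j)\in I}X_{ij}\Big)^2\le\frac1{4\eta^2}\ \mathbb E\sum_{\beta\text{ admissible}}\frac{\widehat F(J(\beta))^2\,\widehat P_b(\beta)^2}{|\beta|^2}.\tag{5}$$

We bound the right-hand side by labeling the game at random. For each $a$, draw $\omega$ conditional on $a$, draw $J\subseteq\Sigma$ with probability $\widehat F(J)^2$, and pick a uniform element of $J$. For each $b$, draw $\beta$ with probability $\widehat P_b(\beta)^2$ and pick a uniform element of $\beta$. If the drawn set is empty, leave the vertex unlabeled.

Suppose that $\beta$ is admissible for $e$ and $J=J(\beta)$. Then $J$ contains a label $\sigma$ with $h(\sigma)=c$, and $\beta$ contains a preimage of $\sigma$. Since $|J|\le|\beta|$, the edge is satisfied with probability at least $|\beta|^{-2}$.

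The edge $e$ is uniform in $E$. Hence the expectation on the right of (5) is at most the expected fraction of satisfied edges, which is at most $\delta$. The right-hand side is thus at most $\delta/(4\eta^2)=T^4\delta=4^{-T^2}$, as required. □

### 4.4 The Graph

We finish with the conflict graph of [8], sparsified by sampling as in [26].

*Proof of Theorem 2* Choose $T$ so large that $(2T^2+2T)/(T^2-2)\le2+\varepsilon$. Let $N=m^{1+o(1)}$ be the number of variables of the test plus $m$. Let $r$ be the least integer with $2^{r(T^2-2)}>24\rho$, and put

$$R=N\,2^{r(T^2-1)},\qquad\tau=6N.$$

Draw $R$ independent *samples*, each consisting of the random choices for $r$ independent runs of the test. A sample accepts if all its runs accept.

The graph $G$ has one vertex for each sample and each assignment to the variables that this sample reads. Two vertices are adjacent if they give different values to some variable. This graph does not depend on $u$. Let $Z_u$ contain the vertices whose assignment makes their sample accept on input $u$. This set is computable in time polynomial in $m$ and $\rho$.

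An independent set contains at most one vertex per sample, and its partial assignments have a common extension. Conversely, any full assignment selects pairwise nonadjacent vertices. So $\alpha(G[Z_u])$ is the largest number of samples that one assignment makes accept.

If $u$ is negative, a fixed assignment makes a sample accept with probability at most $2^{r(1-T^2)}=N/R$. By (4), it reaches $\tau$ accepting samples with probability at most $2^{-6N}$. There are at most $2^N$ pairs of an input and an assignment, so with probability $1-o(1)$ none does.

If $u$ is positive, the assignment of Proposition 3 has an expected number of accepting samples of at least $R2^{-r}>24\rho N$. By the lower Chernoff bound, it has more than $12\rho N>\rho\tau$ of them, except with probability at most $e^{-3\rho N}$. A union bound covers all positive $u$.

Finally, the minimality of $r$ gives

$$|V(G)|\le R\,2^{r(T^2+2T)}\le N\,2^{r(2T^2+2T)}=O\big(N\rho^{2+\varepsilon}\big),$$

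where the constant depends only on $T$. This is at most $m^{1+\varepsilon}\rho^{2+\varepsilon}$ for large $m$. □

## 5 Lower Bounds for Arbitrary Single-Level Relaxations

### 5.1 Independent Set Followers

For relaxations of superpolynomial size, we use a non-uniform, nondeterministic form of the exponential time hypothesis; compare [6].

**Hypothesis N** *There are constants $c,\delta>0$ such that, for all large $k$, every nondeterministic circuit that recognizes the unsatisfiable 3-CNF formulas with $k$ variables and at most $ck$ clauses has size at least $2^{\delta k}$.*

**Theorem 3** *Fix $0<\varepsilon<1/2$, and consider independent set followers on $n$ vertices.*

*(a) If all of them have $n^{1/2-\varepsilon}$-relaxations of size $n^{O(1)}$, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*(b) Assume Hypothesis N. For all large $n$ and all $2\le\rho\le n^{1/2-\varepsilon}$, one of them has no $\rho$-relaxation of size less than $2^{n^{1-\varepsilon}/\rho^2}$.*

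*(c) Let the leader's set $X$ be given by linear constraints with auxiliary binary variables. If a polynomial-time algorithm with a mixed-integer linear programming oracle approximates $\min_{x\in X}\phi(x)$ within a factor $n^{1/2-\varepsilon}$, then $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$.*

The conclusions of (a) and (c) each collapse the polynomial hierarchy.

*Proof* Fix a successful output of Theorem 2, and let $x^u$ interdict exactly the vertices outside $Z_u$. Suppose that the follower of $G$ has a $\rho$-relaxation $Q$ of size $s$. By (2),

$$u\text{ is negative}\iff(x^u,\tau)\in Q.$$

Mixed-integer linear feasibility is in NP, and $x^u$ is computed from $u$ by a small circuit. So the negative inputs are recognized by a nondeterministic circuit of size $(s+m+\rho)^{O(1)}$.

For (a), let $C(u,v)$ test whether the assignment $v$ satisfies the formula $u$. Take $\rho=m^b$, where $b$ is a constant. Since $(2+\varepsilon)(1/2-\varepsilon)<1$, a large $b$ ensures $\rho\ge|V(G)|^{1/2-\varepsilon}$. The assumed relaxations then give polynomial-size nondeterministic circuits for unsatisfiability.

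For (b), put $k=\lceil n^{1-\varepsilon/2}/\rho^2\rceil$, so that $k\ge n^{3\varepsilon/2}$. Let $u$ encode a 3-CNF formula with $k$ variables and at most $ck$ clauses. A circuit of size $m=k\,\mathrm{polylog}\,k$ can test whether $v$ satisfies $u$: it uses sorting networks to route the values of the variables to their occurrences, as in [9].

Apply Theorem 2 with $\varepsilon/10$ in place of $\varepsilon$. For large $n$, the graph has at most $k\rho^2n^{3\varepsilon/10}\le n$ vertices. Pad it to $n$ vertices with isolated vertices that lie in no $Z_u$. Hypothesis N now gives $(s+n)^{O(1)}\ge2^{\delta k}$. Since $k\ge n^{3\varepsilon/2}$, we obtain $s\ge2^{\Omega(k)}\ge2^{n^{1-\varepsilon}/\rho^2}$ for large $n$.

For (c), note that deciding whether a given circuit has a negative input is $\Sigma_2^p$-complete. Choose $\rho$ as in (a), and let $X=\{x^u:u\text{ an input of }C\}$. This set has a polynomial-size linear description, with one auxiliary binary variable per gate of the circuit that computes $Z_u$. The optimum is at most $\tau$ if a negative input exists, and exceeds $\rho\tau$ otherwise. The assumed algorithm distinguishes these cases, and the construction succeeds with probability at least $2/3$. □

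Parts (a) and (b) allow unlimited effort in building the relaxation, but require it to be valid for every $x$. Part (c) allows methods tailored to the leader's problem. When $X$ and $Y$ have linear descriptions, Algorithm 1 is an oracle algorithm of this kind, and it achieves $2\sqrt n$.

We remark that (a) and (b) use linearity only to place membership in $Q$ in NP. They apply equally to any other model whose feasibility has polynomially verifiable certificates.

### 5.2 Unconditional Bounds

If the follower may have a long description, counting replaces the complexity assumptions, as in the sketching bounds of [2]. It also yields a statement about each individual run of Algorithm 1.

**Proposition 4**

*(a) Let $\rho\ge1$ and $\varepsilon>0$. Suppose that Algorithm 1, with tolerance $(1+\varepsilon)\rho$, adds $W$ responses for the follower $(Y,p)$ and some leader problem. Then there is a downward-closed $Y'\subseteq Y$ such that every $\rho$-relaxation of $(Y',p)$ has size at least*

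$$\frac{W}{n\,(1+\log_{1+\varepsilon}n)}.$$

*(b) For large $n$ and $2\le\rho\le\sqrt n$, some follower with unit profits has only $\rho$-relaxations of size $2^{\Omega(n/\rho^2)}$.*

*Proof* Let $L$ be a family of nonempty sets with $\rho\,p(S\cap S')<p(S)$ for all distinct $S,S'\in L$. For $F\subseteq L$, let $Y_F$ be the downward closure of $F\cup\{\varnothing\}$. For $S\in L$, define $x^S$ by $Z(x^S)=S$, and let $\theta_S$ be the largest value of $p(S\cap S')$ over $S'\in L\setminus\{S\}$, or $0$ if there is none.

By (2), a $\rho$-relaxation of $(Y_F,p)$ contains $(x^S,\theta_S)$ exactly when $S\notin F$. So it determines $F$. Fewer than $2^{|L|}$ strings have length below $|L|$, and hence some $F$ requires size at least $|L|$.

For (a), the added responses are $(1+\varepsilon)\rho$-separated, by the proof of Theorem 1. Classify each response $S$ by a most profitable item $i\in S$ and by $\lfloor\log_{1+\varepsilon}(p(S)/p_i)\rfloor$. There are at most $n(1+\log_{1+\varepsilon}n)$ classes. Profits within a class differ by a factor below $1+\varepsilon$, so the largest class can serve as $L$.

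For (b), put $q=\lceil12\rho\rceil$ and $s=\lfloor n/q\rfloor$. View each word in $[q]^s$ as an $s$-subset of $[s]\times[q]$. By (4), a random word agrees with a given word in at least $s/(2\rho)$ positions with probability at most $2^{-s/(2\rho)}$. Greedy selection therefore yields at least $2^{s/(2\rho)}$ words with pairwise agreement below $s/(2\rho)$. They can serve as $L$. □

## 6 Case Study: Independent Set Followers on Random Graphs

The experiments in [25] use independent set followers on Erdős–Rényi graphs. Such graphs, at a suitable density, already force the trade-off on every restricted diagram. The definition in Section 2.3 allows any variable order, even one that differs between paths. The proof is a rectangle argument of the kind used for dynamic programming in [16, 18].

**Proposition 5** *Let $2\le\rho\le\sqrt n/\ln n$ and $s=\lfloor n/(400\rho\ln n)\rfloor$. Let $G$ be a random graph on $n$ vertices with edge probability $1/s$. With probability $1-o(1)$, every restricted diagram of ratio $\rho$ for its independent set follower has $2^{\Omega(n/(\rho^2\ln n))}$ nodes.*

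*Proof* With probability $1-o(1)$, the graph has at most $n(n-1)/s$ edges, and any two disjoint sets of $a=\lceil3s\ln n\rceil$ vertices are joined by an edge. The second property fails with probability at most $n^{2a}e^{-a^2/s}\le n^{-a}$. Fix a graph with both properties.

For a node $v$ of the diagram, let $U_v^-$ be the set of vertices selected by the follower on some path from the root to $v$. Define $U_v^+$ likewise for paths from $v$ to the sink. We may assume that every node lies on a root–sink path. Any prefix ending at $v$ can be joined to any suffix starting there. So $U_v^-$ and $U_v^+$ are disjoint, and no edge joins them. The smaller of the two, which we call $U_v$, thus has at most $3s\ln n$ vertices.

Let the leader leave a uniformly random set $Z$ of $s$ vertices. It spans at most $s$ edges in expectation, and hence at most $2s$ edges with probability at least $1/2$. In that event, Turán's theorem gives $\alpha(G[Z])\ge s/5$.

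Put $k=\lfloor s/(10\rho)\rfloor$, so that $k\ge s/(20\rho)$ for large $n$. In the same event, some path selects at least $2k$ vertices, all in $Z$. The node $v$ reached just after the $k$-th selection has $|Z\cap U_v|\ge k$. For a fixed node, this has probability at most

$$\binom{|U_v|}{k}\Big(\frac sn\Big)^k\le\Big(\frac{3es^2\ln n}{nk}\Big)^k\le\Big(\frac{60e}{400}\Big)^k\le2^{-k}.$$

The diagram therefore has at least $2^{k-1}$ nodes. □

## 7 Conclusions

For monotone interdiction followers on $n$ items, the iterative method reaches ratio $\rho\in[2,2\sqrt n]$ with a restricted diagram of width $2^{O(n\log\rho/\rho^2)}$. Under Hypothesis N, and for $\rho\le n^{1/2-\varepsilon}$, no mixed-integer linear relaxation of the value function improves this exponent by more than a factor $n^{\varepsilon}$ in the worst case, even for independent set followers. At polynomial size, the best ratio is $n^{1/2+o(1)}$ unless the polynomial hierarchy collapses. Substantially stronger compact relaxations must therefore rely on structure beyond monotonicity and pairwise conflicts.

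The lower bounds carry over to any class of bilevel programs that contains these followers. The upper bound needs both monotonicity and the interdiction form of the linking constraints. Theorem 3(c) uses general leader constraints, and we have not determined the best exponent for methods tailored to a leader with a single cardinality budget. A factor $\log\rho$ also remains between the exponents in Theorem 1 and Proposition 4(b).
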